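\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\renewcommand{\vec}[1]{\boldsymbol{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\va}{\vec{a}}
\newcommand{\ve}{\vec{e}}
\newcommand{\vxi}{\vec{\xi}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\Diag}{\operatorname{Diag}}
\newcommand{\trace}{\operatorname{trace}}
\newcommand{\artanh}{\operatorname{artanh}}

\begin{document}

\title{The exact price of building a Bayes $A$-optimal design batch by batch}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that an approximate design assembled from successive batches, each of them Bayes $A$-optimal given the previous ones, always has efficiency at least $0.9025\ldots$ with respect to the optimal design of the same total size. Moreover, it is at least as good as the optimal design with $N$ trials as soon as its own size reaches $1.3455\ldots\times N$. This holds for every linear model, every prior and every sequence of batch sizes. Both constants are best possible. They are two points of an explicit curve which gives the exact worst case for each ratio of budgets. The proof averages the dual solutions of the successive group lasso problems, and the worst case is approached by models with two parameters. For exact designs built greedily, one trial at a time and with replications allowed, the worst-case efficiency tends to the same value $0.9025\ldots$ when the information carried by a single trial tends to zero. The best previous guarantee in this limit was $1-1/e$.
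\end{abstract}

\section{Introduction}

We consider the family of Bayes $A_K$-optimal design problems
\begin{equation}\label{eq:problem}
\rho(N):=\min_{\vxi\in\R^m_+,\ |\vxi|=N}\ \Phi(\vxi),\qquad
\Phi(\vxi):=\trace K^TM(\vxi)^{-1}K,
\end{equation}
indexed by the budget $N>0$, where $|\vxi|:=\sum_i\xi_i$ and
\[
M(\vxi):=\Sigma^{-1}+\frac1{\sigma^2}\sum_{i=1}^m\xi_i\,\va_i\va_i^T .
\]
The data are the vectors $\va_i\in\R^n$, a nonzero matrix $K\in\R^{n\times r}$, a positive definite matrix $\Sigma$ and a number $\sigma>0$. They describe a linear model in which a trial at the $i$th design point returns $\va_i^T\vec\theta$ plus a noise of variance $\sigma^2$, and $\vec\theta$ has prior covariance $\Sigma$. If $\xi_i$ trials are run at the $i$th point, then $\Phi(\vxi)$ is the total posterior variance of $K^T\vec\theta$. As usual in approximate design theory~\cite{Puk93}, the $\xi_i$ need not be integers.

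The prior in~\eqref{eq:problem} often stands for trials that have already been run~\cite{Cha84,SP19,SPr23}. An experimenter who receives the budget in instalments will therefore solve~\eqref{eq:problem} for a first batch, merge this batch into the prior, solve the problem again for a second batch, and so on. We call the outcome a \emph{sequential design}, and we ask how much worse it can be than the design one would have chosen with the whole budget in hand.

Sagnol and Pauwels~\cite{SP19} proved that~\eqref{eq:problem} is a group lasso problem with a squared penalty and regularization parameter $\sigma^2/N$. The optimal designs for the various budgets thus form a regularization path, and our question is whether this path can be tracked without ever taking back a trial. There is reason for doubt, since variables do leave a lasso path~\cite{EHJT04}, which may even have exponentially many pieces~\cite{MY12}. For a small example, let $\Sigma=I_2$, $\sigma=1$, $K=(1,0)^T$, $\va_1=(4,1)^T$ and $\va_2=(3,\frac12)^T$. The optimal design is $(1,0)$ for $N=1$ and $(0,9)$ for $N=9$. Two batches of sizes $1$ and $8$ produce the design $(1,8)$, whose variance is $13/325$, whereas $\rho(9)=13/337$. One might expect such losses to pile up over many batches and many dimensions.

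\medskip
Several lines of work bear on this question. The classical sequential constructions of Wynn~\cite{Wyn70} and Fedorov~\cite{Fed72} come with asymptotic guarantees for a fixed model. For a scalar target, Liang, Mu and Syrgkanis~\cite{LMS22} give conditions on the prior under which the optimal designs increase with $N$, so that nothing is lost, and they show that this fails in general. The non-asymptotic results we know of concern the greedy selection of one trial at a time, and rely on approximate versions~\cite{DK18} of the submodularity argument of~\cite{NWF78}. Bian et al.~\cite{BBKT17} and Chamon and Ribeiro~\cite{CR17} bound the reduction of variance, with constants that depend on the spectrum of the instance. The closest result is due to Mussmann~\cite{Mus26}, who had the idea of applying this argument to $1/\Phi$. For $K=I_n$ and $L:=\max_i\va_i^T\Sigma\va_i/\sigma^2$, he shows that the greedy design has efficiency at least $1-\exp(-1/(1+L))$ with respect to the best exact design, and that the order $1/L$ is correct for large $L$. His bound holds with or without replications. It tends to $1-1/e\approx0.632$ as $L\to0$, which is the regime of approximate designs. If the greedy method is granted $C$ times more trials than its competitor, arguments of this kind give at best $1-e^{-C}$, so they never show that it catches up.

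\paragraph{Contribution and Organization.}
We determine the exact worst case of sequential designs. There are explicit constants $E_*=0.9025\ldots$ and $C_*=1.3455\ldots$ such that every sequential design $\vxi$ of total size $T$ satisfies
\begin{equation}\label{eq:headline}
\frac{\rho(T)}{\Phi(\vxi)}\ \geq\ E_*
\qquad\text{and}\qquad
\Phi(\vxi)\ \leq\ \rho\Big(\frac{T}{C_*}\Big),
\end{equation}
and neither constant can be improved. More generally, we compute the infimum of $\rho(T/C)/\Phi(\vxi)$ for every $C\in(0,C_*)$ (Theorems~\ref{thm:batch} and~\ref{thm:sharp}). To our knowledge, the second inequality in~\eqref{eq:headline} was not known with any universal constant. We also show that the same curve is the limit, as $L\to0$, of the worst case of greedy exact designs with replications (Theorem~\ref{thm:exact} and Proposition~\ref{prop:exactsharp}).

Section~\ref{sec:reformulation} defines the curve and recalls the dual of the squared group lasso. Section~\ref{sec:convex} studies how a batch moves the dual solution, and builds a lower bound on $\rho(N)$ from a weighted average of dual solutions. The guarantees are derived in Section~\ref{sec:algos}, and the matching instances are given in Section~\ref{sec:worst}. Averaging dual iterates is a standard device for conditional gradient methods~\cite{Bach15}, and seeking a certificate together with an instance that makes it tight is in the spirit of performance estimation~\cite{DT14}.

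\section{Problem Reformulation}\label{sec:reformulation}

\subsection{Sequential designs and the trade-off curve}

We rescale the $\va_i$ so that $\sigma=1$. Given batch sizes $N_1,\ldots,N_k>0$, a sequential design is any output of Algorithm~\ref{alg:batch}, and its size is $T=\sum_jN_j$. Inequalities between designs are componentwise. Step $j$ of the algorithm is an instance of~\eqref{eq:problem} with budget $N_j$ and prior covariance $M(\vxi^{j-1})^{-1}$.

\begin{algorithm}[t]
\caption{Optimal batches}\label{alg:batch}
\begin{algorithmic}[1]
\State Set $\vxi^0=\vec0$.
\For{$j=1,\ldots,k$}
\State Choose $\vxi^j\in\arg\min\{\Phi(\vxi):\ \vxi\geq\vxi^{j-1},\ |\vxi-\vxi^{j-1}|=N_j\}$.
\EndFor
\State \Return $\vxi^k$
\end{algorithmic}
\end{algorithm}

We measure a design by its \emph{gain} in precision, and compare it to the optimal gain:
\[
G(\vxi):=\frac1{\Phi(\vxi)}-\frac1{\Phi(\vec0)},\qquad
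G^*(N):=\frac1{\rho(N)}-\frac1{\Phi(\vec0)}.
\]
Both functions are nonnegative and nondecreasing. A bound $G(\vxi)\geq E\,G^*(N)$ with $E\in[0,1]$ implies $\rho(N)/\Phi(\vxi)\geq E$. It also implies $\Phi(\vec0)-\Phi(\vxi)\geq E\,(\Phi(\vec0)-\rho(N))$, because the reduction of variance is a concave increasing function of the gain that vanishes at $0$.

Our curve is parametrized by $\eta\in[0,1)$. Let $\zeta=\zeta(\eta)\in(\eta,1)$ solve
\begin{equation}\label{eq:zeta}
\artanh\zeta-\frac{2+\zeta}{(1+\zeta)^2}\ =\ \artanh\eta+\frac{\eta}{1-\eta^2}.
\end{equation}
The left-hand side is strictly increasing in $\zeta$, is smaller than the right-hand side at $\zeta=\eta$, and tends to infinity as $\zeta\to1$. So $\zeta(\eta)$ is well defined, continuous and increasing. We set
\begin{equation}\label{eq:constants}
E:=1-\eta^2,\qquad q:=1-\zeta^2,\qquad H:=\frac2{1+\zeta},\qquad C:=EH^2,
\end{equation}
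and write $E(\eta)$, $q(\eta)$, $C(\eta)$ when the dependence matters. The function $C(\eta)$ decreases continuously from $C_*:=C(0)$ to $0$. Solving~\eqref{eq:zeta} numerically gives $\zeta(0)\approx0.72418$ and $C_*\approx1.3455$. We define $E_*$ as the value of $E(\eta)$ at the point where $C(\eta)=1$. There, $\eta\approx0.3122$, $\zeta\approx0.9000$ and $E_*\approx0.9025$.

\subsection{The dual of the squared group lasso}

Let $A=[\va_1,\ldots,\va_m]^T$. The reformulation of~\cite{SP19} reads
\[
\rho(N)=\min_{X=[\vec x_1,\ldots,\vec x_m]}\ \|(XA-K^T)\Sigma^{1/2}\|_F^2+\frac1N\Big(\sum_i\|\vec x_i\|\Big)^2 .
\]
Its dual, which was used for screening in~\cite{SPr23}, is the maximization of $2\langle K,Z\rangle-Q_\Sigma(Z)-N h(Z)^2$ over $Z\in\R^{n\times r}$, where $\langle K,Z\rangle=\trace K^TZ$ and
\[
Q_\Sigma(Z):=\trace Z^T\Sigma^{-1}Z,\qquad h(Z):=\max_i\|Z^T\va_i\| .
\]
After optimizing the scale of $Z$, one is left with the minimization of $Q_\Sigma+Nh^2$ over the affine space
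\[
\cU:=\{U:\langle K,U\rangle=1\},\qquad\text{with direction}\quad\cV:=\{V:\langle K,V\rangle=0\}.
\]
To a design $\vxi$ we attach the scalar product $Q_{\vxi}(V,W):=\trace V^TM(\vxi)W$ and the \emph{dual point} $U_{\vxi}:=M(\vxi)^{-1}K/\Phi(\vxi)\in\cU$. For any symmetric bilinear form $Q$ we abbreviate $Q(V,V)$ to $Q(V)$. The next proposition collects the standard facts we need; (iii) is the equivalence theorem of optimal design.

\begin{proposition}\label{prop:dual}
\leavevmode
\begin{itemize}
\item[(i)] For all $W$ we have $Q_{\vxi}(U_{\vxi},W)=\langle K,W\rangle/\Phi(\vxi)$. In particular, $Q_{\vxi}(U_{\vxi}+V)=1/\Phi(\vxi)+Q_{\vxi}(V)$ for all $V\in\cV$, and $1/\Phi(\vxi)=\min_{\cU}Q_{\vxi}$.
\item[(ii)] For every design $\vxi$, every $V\in\cV$ and every $N>0$,
\[
G^*(N)\ \leq\ G(\vxi)+Q_{\vxi}(V)+N\,h(U_{\vxi}+V)^2 .
\]
\item[(iii)] A design $\vxi^j$ that is feasible at step $j$ of Algorithm~\ref{alg:batch} is optimal if and only if $\|U_{\vxi^j}^T\va_i\|=h(U_{\vxi^j})$ for all $i$ such that $\xi^j_i>\xi^{j-1}_i$.
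\end{itemize}
\end{proposition}

\begin{proof}
Part (i) follows from the definition of $U_{\vxi}$. For (ii), let $\vxi^*$ solve~\eqref{eq:problem} and put $U=U_{\vxi}+V$. Then
\[
1/\rho(N)\leq Q_{\vxi^*}(U)\leq Q_\Sigma(U)+Nh(U)^2\leq Q_{\vxi}(U)+Nh(U)^2,
\]
and we expand $Q_{\vxi}(U)$ by (i). Finally, $G$ is concave by (i), and its partial derivatives are $\|K^TM(\vxi)^{-1}\va_i\|^2/\Phi(\vxi)^2=\|U_{\vxi}^T\va_i\|^2$. So (iii) is the optimality condition for maximizing $G$ over a simplex.
\end{proof}

Taking $V=0$ in (ii) leads to the usual bound $1-1/e$ for small batches. We will choose $V$ so that $U_{\vxi}+V$ is an average of the dual points visited by the algorithm.

\section{Convex analysis of successive batches}\label{sec:convex}

In the first two lemmas, $\vxi\leq\vxi'$ are arbitrary designs, with scalar products $Q,Q'$ and dual points $U,U'$. We write
\begin{itemize}
\item $B:=|\vxi'-\vxi|$ for the size of the batch and $\delta:=G(\vxi')-G(\vxi)$ for its gain;
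\item $D:=U'-U\in\cV$ for the displacement of the dual point;
\item $S:=Q'-Q$, so that $S(W)=\sum_i(\xi'_i-\xi_i)\|W^T\va_i\|^2\in[0,\,B\,h(W)^2]$.
\end{itemize}

\begin{lemma}[Gain of a batch]\label{lem:gain}
We have $\delta=Q(D)+S(U')=S(U,U')$, and $Q(D,V)=-S(U',V)$ for all $V\in\cV$. If $\delta>0$, then $\tau:=S(U')/\delta$ satisfies
\begin{equation}\label{eq:tau}
0<\frac{\delta}{B\,h(U)^2}\leq\tau\leq1\qquad\text{and}\qquad Q(D)=(1-\tau)\delta .
\end{equation}
\end{lemma}

\begin{proof}
We use Proposition~\ref{prop:dual}(i) three times. First, $1/\Phi(\vxi')=Q(U')+S(U')=1/\Phi(\vxi)+Q(D)+S(U')$. Second, $S(U,U')=Q'(U',U)-Q(U,U')=\delta$. Third, for $V\in\cV$ we have $0=Q'(U',V)=Q(D,V)+S(U',V)$. The lower bound on $\tau$ follows from $\delta^2=S(U,U')^2\leq S(U)S(U')\leq B\,h(U)^2\,\tau\delta$.
\end{proof}

\begin{lemma}[Backward step]\label{lem:back}
Assume $\delta>0$. Let $\omega\in\R$, $y\geq y'\geq0$ and $\gamma\geq0$. If $\tau<1$, assume also that $\gamma>0$ and
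\begin{equation}\label{eq:cond}
y\ \geq\ \tau y'+\frac{(1-\tau)\,\omega^2}{\gamma}.
\end{equation}
Then, for all $V\in\cV$ and $R\geq0$,
\[
Q'(V)\leq y'R\quad\Longrightarrow\quad Q(V+\omega D)\leq y\,(R+\gamma\delta).
\]
\end{lemma}

\begin{proof}
If $\tau=1$, then $D=0$ and the claim follows from $Q\leq Q'$. Let $\tau<1$. If $y'=0$, then $V=0$ and $Q(\omega D)=\omega^2(1-\tau)\delta\leq y\gamma\delta$. Otherwise, write $V=sD+W$ with $Q(D,W)=0$. By Lemma~\ref{lem:gain} and the Cauchy--Schwarz inequality,
\[
S(V)\geq\frac{S(U',V)^2}{S(U')}=\frac{s^2Q(D)^2}{\tau\delta}=\frac{1-\tau}{\tau}\,s^2Q(D),
\]
so that $Q'(V)\geq Q(W)+s^2Q(D)/\tau$. The Cauchy--Schwarz inequality and~\eqref{eq:cond} also give
\[
(s+\omega)^2\leq\Big(\tau y'+\frac{(1-\tau)\omega^2}{\gamma}\Big)\Big(\frac{s^2}{\tau y'}+\frac{\gamma}{1-\tau}\Big)\leq y\Big(\frac{s^2}{\tau y'}+\frac{\gamma}{1-\tau}\Big).
\]
Since $y\geq y'$ and $Q(D)=(1-\tau)\delta$, we conclude that
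\[
\frac{Q(V+\omega D)}{y}=\frac{Q(W)+(s+\omega)^2Q(D)}{y}\leq\frac{Q'(V)}{y'}+\gamma\delta .\qedhere
\]
\end{proof}

For the rest of this section we fix $\eta\in(0,1)$, with the constants~\eqref{eq:constants}, and we denote by $\Lambda$ the common value of the two sides of~\eqref{eq:zeta}. The numbers $\omega$ and $y$ will be taken from two functions on $[1,\infty)$:
\[
\omega(x):=\min\Big\{1,\frac{1-x^{-2}}{q}\Big\},\qquad
y(x):=\begin{cases}
(1-1/x)^2/q^2& 1\leq x\leq1/\zeta,\\[2pt]
1+\big(\Lambda-\artanh(1/x)\big)/x&1/\zeta\leq x\leq1/\eta,\\[2pt]
1/E& x\geq1/\eta .
\end{cases}
\]
We write $\bar\omega[\alpha,\beta]$ for the mean of $\omega$ over $[\alpha,\beta]$, with $\bar\omega[\alpha,\alpha]:=\omega(\alpha)$. The function $\omega$ is nondecreasing and equals $1$ on $[1/\zeta,\infty)$.

\begin{lemma}[Weight and potential]\label{lem:functions}
The function $y$ is continuous and nondecreasing, with values in $[0,1/E]$. On each of its three pieces,
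\begin{equation}\label{eq:ode}
\big(x\,y(x)\big)'\ \geq\ \frac{\omega(x)^2}{1-x^{-2}}\qquad(x>1),
\end{equation}
with equality for $x\leq1/\eta$. Moreover, $1+\int_1^\infty(1-\omega(x))\,dx=H$.
\end{lemma}

\begin{proof}
At $x=1/\zeta$, the first expression for $y$ equals $(1+\zeta)^{-2}$, and the second equals $1-\zeta(2+\zeta)/(1+\zeta)^2$, which is the same number. At $x=1/\eta$, the second equals $1+\eta^2/(1-\eta^2)=1/E$. The first piece is increasing. The derivative of the second piece with respect to $p=1/x$ is $\Lambda-\artanh p-p/(1-p^2)$, which is nonpositive for $p\geq\eta$. The derivative of $x\,y(x)$ on the three pieces is respectively $(1-x^{-2})/q^2$, $1/(1-x^{-2})$ and $1/(1-\eta^2)$, which gives~\eqref{eq:ode}. Finally,
\[
\int_1^{1/\zeta}(1-\omega(x))\,dx=\frac{1-\zeta}{\zeta}-\frac{(1-\zeta)^2}{\zeta q}=\frac{1-\zeta}{1+\zeta}=H-1 .\qedhere
\]
\end{proof}

\begin{lemma}[Scalar inequality]\label{lem:scalar}
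Let $1\leq\alpha<\beta$ and $\alpha/\beta\leq\tau<1$. Then
\begin{equation}\label{eq:scalar}
y(\beta)\ \geq\ \tau\,y(\alpha)+\kappa\,\bar\omega[\alpha,\beta]^2,\qquad\text{where }\ \kappa:=\frac{1-\tau}{1-\tau/\alpha^2}.
\end{equation}
\end{lemma}

\begin{proof}
We distinguish four cases.
\begin{itemize}
\item[(a)] Suppose $\tau=\alpha/\beta$. We have $\int_\alpha^\beta(1-x^{-2})\,dx=(\beta-\alpha)(1-\frac1{\alpha\beta})$. So~\eqref{eq:ode} and the Cauchy--Schwarz inequality yield
\[
\beta y(\beta)-\alpha y(\alpha)\geq\int_\alpha^\beta\frac{\omega(x)^2}{1-x^{-2}}\,dx\geq\frac{(\beta-\alpha)\,\bar\omega[\alpha,\beta]^2}{1-1/(\alpha\beta)} .
\]
Dividing by $\beta$ gives~\eqref{eq:scalar}.

\item[(b)] Suppose $\alpha\geq1/\zeta$. Then $\omega=1$ on $[\alpha,\beta]$. We apply (a) with $\alpha/\tau\in(\alpha,\beta]$ in place of $\beta$, and use $y(\beta)\geq y(\alpha/\tau)$.

\item[(c)] Suppose $\alpha=1$. Then $y(\alpha)=0$ and $\kappa=1$, so~\eqref{eq:scalar} does not depend on $\tau$ and follows from (a).

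\item[(d)] Suppose $1<\alpha<1/\zeta$, so that $0<\kappa<1$. We increase $\alpha$ while keeping $\beta$ and $\kappa$ fixed. For $x\geq\alpha$, let $\tau(x):=(1-\kappa)/(1-\kappa/x^2)\in(0,1)$. Then $\tau(\alpha)=\tau$, and the pair $(x,\tau(x))$ gives the same value of $\kappa$ as $(\alpha,\tau)$. For $x\leq1/\zeta$,
\[
\tau(x)\,y(x)=\frac{1-\kappa}{q^2}\cdot\frac{(x-1)^2}{x^2-\kappa},
\]
whose derivative has the sign of $(x-1)(x-\kappa)>0$. The mean $\bar\omega[x,\beta]$ is nondecreasing in $x$ as well. It is therefore enough to prove~\eqref{eq:scalar} for one pair $(x,\tau(x))$ with $\alpha\leq x\leq1/\zeta$ and $x<\beta$. The continuous function $\tau(x)-x/\beta$ is nonnegative at $\alpha$ and negative at $\beta$. Let $x^\circ\in[\alpha,\beta)$ be its first zero. If $x^\circ\leq1/\zeta$, case (a) applies at $x=x^\circ$. Otherwise, case (b) applies at $x=1/\zeta$.\qedhere
\end{itemize}
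\end{proof}

We now chain the backward steps. For designs $\vxi^0\leq\cdots\leq\vxi^k$, we write $Q_j$ and $U_j$ for the scalar product and the dual point of $\vxi^j$, and $h_j:=h(U_j)$. The quantities $\delta_j,\tau_j,D_j,S_j$ are those of the pair $\vxi^{j-1}\leq\vxi^j$.

\begin{lemma}[Averaged certificate]\label{lem:average}
Let $\vxi^0\leq\cdots\leq\vxi^k$, $k\geq0$, be designs such that $h_0\geq\cdots\geq h_k>0$ and all $\delta_j>0$. Put $x_j:=h_j/h_k$ and $\omega_j:=\bar\omega[x_j,x_{j-1}]$. Let $y_0\geq\cdots\geq y_k\geq0$ and $\gamma_1,\ldots,\gamma_k\geq0$ be such that, whenever $\tau_j<1$,
\begin{equation}\label{eq:condj}
\gamma_j>0\qquad\text{and}\qquad y_{j-1}\geq\tau_jy_j+\frac{(1-\tau_j)\,\omega_j^2}{\gamma_j}.
\end{equation}
Then, for all $N>0$,
\[
G^*(N)\ \leq\ G(\vxi^0)+y_0\sum_{j=1}^k\gamma_j\delta_j+NH^2h_k^2 .
\]
\end{lemma}

\begin{proof}
Let $V_j:=\sum_{i>j}\omega_iD_i\in\cV$. Starting from $V_k=0$, Lemma~\ref{lem:back} gives $Q_j(V_j)\leq y_j\sum_{i>j}\gamma_i\delta_i$ by backward induction on $j$. Set $\omega_0:=1$ and $\omega_{k+1}:=0$. The sequence $(\omega_j)$ is nonincreasing, so
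\[
U_0+V_0=\sum_{j=0}^k(\omega_j-\omega_{j+1})\,U_j
\]
is a convex combination of the $U_j$. As $h$ is convex, summation by parts and Lemma~\ref{lem:functions} give
\[
\frac{h(U_0+V_0)}{h_k}\leq x_0-\sum_{j=1}^k\omega_j(x_{j-1}-x_j)=1+\int_1^{x_0}(1-\omega(x))\,dx\leq H .
\]
We conclude with Proposition~\ref{prop:dual}(ii), applied to $\vxi^0$ and $V_0$.
\end{proof}

\section{Algorithms and their guarantees}\label{sec:algos}

\subsection{Optimal batches}

\begin{theorem}\label{thm:batch}
Let $\eta\in[0,1)$. For every instance and all batch sizes $N_1,\ldots,N_k$ with sum $T$, the output of Algorithm~\ref{alg:batch} satisfies
\[
G(\vxi^k)\ \geq\ E(\eta)\ G^*\Big(\frac{T}{C(\eta)}\Big).
\]
In particular, both inequalities in~\eqref{eq:headline} hold.
\end{theorem}

\begin{proof}
If $h_k=0$, then Proposition~\ref{prop:dual}(ii) with $V=0$ gives $G^*(N)\leq G(\vxi^k)$ for all $N$. So we assume $h_k>0$, and first take $\eta>0$.

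By Proposition~\ref{prop:dual}(iii), $S_j(U_j)=N_jh_j^2$. Lemma~\ref{lem:gain} and the Cauchy--Schwarz inequality then give
\[
N_jh_j^2\ \leq\ \delta_j=S_j(U_{j-1},U_j)\ \leq\ N_jh_{j-1}h_j .
\]
By backward induction, $h_0\geq\cdots\geq h_k>0$ and all $\delta_j$ are positive. Moreover, $\tau_j=N_jh_j^2/\delta_j\geq x_j/x_{j-1}$.

We apply Lemma~\ref{lem:average} with $y_j:=y(x_j)$ and $\gamma_j:=1-\tau_j/x_j^2\geq0$. If $\tau_j<1$, then $x_j<x_{j-1}$ and $\gamma_j>0$, and~\eqref{eq:condj} is Lemma~\ref{lem:scalar} with $\alpha=x_j$ and $\beta=x_{j-1}$. Since $\gamma_j\delta_j=\delta_j-N_jh_k^2$ and $y_0\leq1/E$, we obtain
\[
G^*(N)\ \leq\ \frac{G(\vxi^k)-Th_k^2}{E}+NH^2h_k^2 .
\]
The terms in $h_k^2$ cancel for $N=T/(EH^2)=T/C$, which proves the claim for $\eta>0$. As $C(\eta)\leq C_*$, it follows that $G(\vxi^k)\geq(1-\eta^2)\,G^*(T/C_*)$ for all $\eta\in(0,1)$. Letting $\eta\to0$ settles the remaining case.
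\end{proof}

The theorem applies after each batch, so neither the number of batches nor their sizes need be known in advance. Intermediate values of $\eta$ are informative too: $\eta=0.1$ shows that $24\%$ of additional trials guarantee an efficiency of $99\%$. The proof only uses that $U\mapsto\|U^T\va_i\|^2$ is a positive semidefinite quadratic form, so it also covers multiresponse experiments, in which $\va_i\va_i^T$ is replaced by any positive semidefinite matrix.

\subsection{One trial at a time}

Algorithm~\ref{alg:exact} produces exact designs, with replications allowed. Rule (G) is the greedy rule, and rule (V) is the vertex direction rule of Fedorov--Wynn type. Recall that $L=\max_i\va_i^T\Sigma\va_i$, since $\sigma=1$.

\begin{algorithm}[t]
\caption{One trial at a time}\label{alg:exact}
\begin{algorithmic}[1]
\State Set $\vxi(0)=\vec0$.
\For{$t=0,\ldots,T-1$}
\State Choose $i$ minimizing $\Phi(\vxi(t)+\ve_i)$ (rule G), or maximizing $\|U_{\vxi(t)}^T\va_i\|$ (rule V).
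\State Set $\vxi(t+1)=\vxi(t)+\ve_i$.
\EndFor
\State \Return $\vxi(T)$
\end{algorithmic}
\end{algorithm}

A single trial is not an optimal batch of size one, because the latter may be split among many points. In particular, $h$ need not decrease along the run. We get around this by grouping the trials into blocks, which we read off a concave envelope.

\begin{theorem}\label{thm:exact}
Let $\eta\in(0,1)$. For every instance, every $T\geq1$ and either rule, the output of Algorithm~\ref{alg:exact} satisfies
\[
G(\vxi(T))\ \geq\ \Big(E(\eta)-\frac{3L^{1/3}}{q(\eta)}\Big)\ G^*\Big(\frac{T}{C(\eta)}\Big).
\]
In particular, $\rho(T)/\Phi(\vxi(T))\geq E_*-16L^{1/3}$.
\end{theorem}

\begin{proof}
Let $\varepsilon:=L^{1/3}$ and $g_t:=h(U_{\vxi(t)})$ for $0\leq t\leq T$. We may assume $3\varepsilon/q<E$, hence $\varepsilon<1/3$. If some $g_t$ vanishes, Proposition~\ref{prop:dual}(ii) gives $G^*(N)\leq G(\vxi(t))\leq G(\vxi(T))$ for all $N$. So we assume that all $g_t$ are positive, and then $L>0$.

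\medskip\noindent\emph{Gain of one trial.}
We have $\|V^T\va_i\|^2\leq L\,Q_\Sigma(V)\leq L\,Q_{\vxi}(V)$ for all $V$ and $\vxi$. If $\vxi=\vxi(t)$ and $i$ is chosen by rule (V), Proposition~\ref{prop:dual}(i) therefore gives
\begin{align*}
G(\vxi+\ve_i)-G(\vxi)&=\min_{V\in\cV}\ Q_{\vxi}(V)+\|(U_{\vxi}+V)^T\va_i\|^2\\
&\geq\min_{s\geq0}\ \frac{s^2}L+(g_t-s)^2=\frac{g_t^2}{1+L}.
\end{align*}
Rule (G) gains at least as much.

\medskip\noindent\emph{Choice of the blocks.}
Let $t^*$ be the first index at which $g_t$ attains its minimum $g_*$. Let $p$ be the smallest concave function on $[0,t^*]$ such that $p(t)\geq g_*/g_t$ at all integers. It is positive, piecewise affine and strictly increasing. We call \emph{nodes} the points $0$, $t^*$ and the kinks of $p$. The nodes are integers, and $p(t)=g_*/g_t$ at each of them.

Consider the grid points $\varepsilon T+l\varepsilon^2T$, $l=0,1,\ldots$, that are smaller than $t^*$. There are at most $\varepsilon^{-2}$ of them. For each grid point, mark the nearest node on either side (the point itself if it is a node), and mark $t^*$ as well. The marked nodes $t_0<\cdots<t_k=t^*$ satisfy $t_0\leq\varepsilon T$ and $k\leq2\varepsilon^{-2}$.

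Let $c_j$ be the chord of $p$ over the block $[t_{j-1},t_j]$, and let $\nu_j\geq0$ be the maximum of $p/c_j-1$ on this block. If the block has a grid point in its interior, then it has no node in its interior, so $\nu_j=0$. Otherwise it lies in $[\varepsilon T,t^*]$ and has length at most $\varepsilon^2T$. In that case $c_j\geq p(\varepsilon T)$, and by concavity $p-c_j$ is at most $\varepsilon^2T/4$ times the decrease of the slope of $p$ over the block. The slopes of $p$ on $[\varepsilon T,t^*]$ lie between $0$ and $p(\varepsilon T)/(\varepsilon T)$, so $\sum_j\nu_j\leq\varepsilon/4$. Hence the numbers $\lambda_j:=(1+L)^{-1}(1+\nu_j)^{-2}\geq1-L-2\nu_j$ satisfy
\begin{equation}\label{eq:lambda}
\lambda_j\geq1-2\varepsilon,\qquad\sum_{j=1}^k(1-\lambda_j)\leq kL+\frac\varepsilon2\leq3\varepsilon .
\end{equation}

\medskip\noindent\emph{The certificate.}
We use the notation of Lemma~\ref{lem:average} for the designs $\vxi^j:=\vxi(t_j)$. Thus $h_k=g_*$, and $x_j=1/p(t_j)$ is strictly decreasing. Fix $j$, and put $\alpha=x_j$, $\beta=x_{j-1}$ and $B_j=t_j-t_{j-1}$. Since $g_t\geq g_*/p(t)$ and $p$ is increasing,
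\begin{equation}\label{eq:blockgain}
\delta_j\geq\frac{g_*^2}{1+L}\int_{t_{j-1}}^{t_j}\frac{dt}{p(t)^2}\geq\lambda_jg_*^2\int_{t_{j-1}}^{t_j}\frac{dt}{c_j(t)^2}=\lambda_jg_*^2B_j\,\alpha\beta .
\end{equation}
By~\eqref{eq:tau}, this implies $\tau_j\geq\lambda_j\alpha/\beta\geq\alpha/\beta-(1-\lambda_j)$.

Set $\gamma_j:=1-1/(\alpha\beta)>0$, and consider the affine function $f(\tau):=\tau y(\alpha)+(1-\tau)\omega_j^2/\gamma_j$. We have $f(1)\leq y(\beta)$, and $f(\alpha/\beta)\leq y(\beta)$ by Lemma~\ref{lem:scalar}. The definition of $\omega$ gives $\omega_j\leq\min\{1,\gamma_j/q\}$, so the slope of $f$ is at least $-1/q$. It follows that $f(\tau_j)\leq y(\beta)+(1-\lambda_j)/q$. Condition~\eqref{eq:condj} thus holds with
\[
y_j:=y(x_j)+\frac1q\sum_{i>j}(1-\lambda_i).
\]
Let $Y:=(E-3\varepsilon/q)^{-1}$. Then $Y\geq1$, and $Y\geq1/E+3\varepsilon/q\geq y_0$ by~\eqref{eq:lambda}.

By~\eqref{eq:lambda} and~\eqref{eq:blockgain}, $\gamma_j\delta_j\leq\delta_j-(1-2\varepsilon)B_jg_*^2$. Each trial after time $t^*$ gains at least $g_*^2/(1+L)\geq(1-2\varepsilon)g_*^2$. Therefore
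\[
G(\vxi^0)+\sum_{j}\gamma_j\delta_j\leq G(\vxi(T))-(1-2\varepsilon)(T-t_0)g_*^2\leq G(\vxi(T))-(1-3\varepsilon)Tg_*^2 .
\]
Lemma~\ref{lem:average} with $N=T/C$ now gives
\[
G^*(T/C)\leq Y\,G(\vxi(T))+\Big(\frac1E-Y(1-3\varepsilon)\Big)Tg_*^2 .
\]
The last term is nonpositive because $1/Y\leq E(1-3\varepsilon)$, which proves the main claim. When $C(\eta)=1$, we have $q\approx0.19$ and $3/q<16$.
\end{proof}

The error term is uniform in $n$, $m$, $r$ and $T$, but we have not optimized it. The bound improves on that of~\cite{Mus26} only for very small $L$, and it requires replications. Its purpose is to identify the limit as $L\to0$.

\section{Worst-case analysis}\label{sec:worst}

\subsection{Instances}

Our instances have one parameter of interest and one nuisance parameter. The points with the strongest signal are also the most contaminated by the nuisance parameter, so the experimenter uses them first and abandons them one after the other.

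Fix $\eta\in(0,1)$, and define
\[
\varphi(p):=\frac1{1-\min\{p,\zeta\}^2}\quad(\eta\leq p\leq1),\qquad T:=\int_\eta^1\varphi(p)^2\,dp,\qquad\bar v:=\frac1{\eta E}.
\]
We need three integrals:
\begin{equation}\label{eq:integrals}
T=\frac Hq,\qquad\int_\eta^1\frac{\varphi(p)}{p^2}\,dp=\bar v+\frac1{(1+\zeta)^2},\qquad\int_\eta^1\frac{\varphi(p)^2}{p^2}\,dp=T+\bar v .
\end{equation}
For the first one, a primitive of $(1-p^2)^{-2}$ is $\frac12\big(\frac p{1-p^2}+\artanh p\big)$. By~\eqref{eq:zeta}, the interval $[\eta,\zeta]$ contributes $\frac12\big(\frac\zeta q+\frac{2+\zeta}{(1+\zeta)^2}\big)=\frac1{q(1+\zeta)}$. The interval $[\zeta,1]$ contributes $\frac{1-\zeta}{q^2}$, which is the same amount. The second integral equals
\[
\frac1\eta-\frac1\zeta+\artanh\zeta-\artanh\eta+\frac1{\zeta(1+\zeta)}=\frac1\eta+\frac\eta E+\frac{2+\zeta}{(1+\zeta)^2}-\frac1{1+\zeta},
\]
which is the stated value. For the third, note that $\omega(1/p)=(1-p^2)\varphi(p)$. The substitution $x=1/p$ and the equality case of~\eqref{eq:ode} give $\int_\eta^1\varphi(p)^2(p^{-2}-1)\,dp=y(1/\eta)/\eta=\bar v$.

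\medskip
Given $k\geq1$, choose $\eta=p_0<\cdots<p_k=1$ so that $\int_{p_{j-1}}^{p_j}\varphi^2=T/k$ for all $j$. Define $\varphi_j>0$ and $0=v_0<v_1<\cdots<v_k$ by
\[
\varphi_j^2\,(p_j-p_{j-1})=\frac Tk,\qquad v_j-v_{j-1}=\varphi_j\Big(\frac1{p_{j-1}}-\frac1{p_j}\Big).
\]
Then $1\leq\varphi_1\leq\cdots\leq\varphi_k$. So the polygonal line through the points $(v_j,1/p_j)$ is convex and decreasing, and its $j$th segment lies on the graph of
\[
\ell_j(v):=\frac1{p_j}-\frac{v-v_j}{\varphi_j}.
\]
For $\mu>0$, the instance $\mathcal I(k,\mu)$ is given by $n=2$, $r=1$, $m=k$ and
\[
K=\begin{pmatrix}1\\0\end{pmatrix},\qquad\Sigma^{-1}=\Diag(\mu,\eta),\qquad\va_j=\begin{pmatrix}\ell_j(0)\\-1/\varphi_j\end{pmatrix}.
\]
The elements of $\cU$ are the vectors $U=(1,v)^T$, and $U^T\va_j=\ell_j(v)$. Hence $1/\Phi(\vxi)=\mu+G(\vxi)$, where
\begin{equation}\label{eq:G1d}
G(\vxi)=\min_{v\in\R}\ \eta v^2+\sum_j\xi_j\,\ell_j(v)^2
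\end{equation}
does not depend on $\mu$. As $k\to\infty$, the mesh of the partition $(p_j)$ tends to $0$, so
\begin{equation}\label{eq:limits}
\varphi_1\to\frac1E,\qquad\varphi_k\to\frac1q,\qquad v_k\to v_\infty:=\bar v+\frac1{(1+\zeta)^2}.
\end{equation}

\begin{lemma}[The run of Algorithm~\ref{alg:batch}]\label{lem:run}
For $k$ large enough, the designs $\vxi^j:=\frac Tk(\ve_1+\cdots+\ve_j)$ form a run of Algorithm~\ref{alg:batch} on $\mathcal I(k,\mu)$ with $k$ batches of size $T/k$. Every run with these batch sizes has the same information matrices. Moreover, $G(\vxi^k)\to T+\bar v$ as $k\to\infty$.
\end{lemma}

\begin{proof}
We first show by induction that, for $\vxi=\vxi^j$, the quadratic function in~\eqref{eq:G1d} has leading coefficient $p_j$ and minimizer $v_j$. This is clear for $j=0$. Adding $\frac Tk\ell_j^2$ increases the leading coefficient by $T/(k\varphi_j^2)=p_j-p_{j-1}$. Half the derivative of the new function at $v_j$ is
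\[
p_{j-1}(v_j-v_{j-1})-\frac{T}{k\,p_j\varphi_j}=\varphi_j\frac{p_j-p_{j-1}}{p_j}-\varphi_j\frac{p_j-p_{j-1}}{p_j}=0 .
\]
Thus $U_j=(1,v_j)^T$.

By convexity of the polygonal line, $\ell_i(v_j)\leq1/p_j$ for all $i,j$, with equality when $i=j$. Each $\ell_i$ is decreasing, and $\ell_{i+1}-\ell_i$ is nondecreasing and vanishes at $v_i$. Hence $\ell_i(v_j)\geq\ell_i(v_k)\geq\ell_1(v_k)$. By~\eqref{eq:limits},
\[
\ell_1(v_k)=\frac1\eta-\frac{v_k}{\varphi_1}\ \longrightarrow\ -\frac{E}{(1+\zeta)^2}>-1 .
\]
For large $k$ we therefore have $\ell_i(v_j)>-1\geq-1/p_j$, and $h(U_j)=1/p_j=\ell_j(v_j)$. By Proposition~\ref{prop:dual}(iii), every batch is optimal. Lemma~\ref{lem:gain} gives $\delta_j=\frac Tk\,\ell_j(v_{j-1})\ell_j(v_j)=\frac{T}{k\,p_{j-1}p_j}$. The sum of these gains converges to the third integral in~\eqref{eq:integrals}.

For uniqueness, suppose another run has the same information matrices up to step $j-1$. The dual point reached by an optimal batch minimizes $Q_{j-1}+\frac Tkh^2$ over $\cU$, because this function dominates the new quadratic form and agrees with it at that point. By strict convexity, the dual point is again $(1,v_j)^T$. So the batch only uses lines with $\ell_i(v_j)=1/p_j$. These have slope at least $-1/\varphi_j$, since $\ell_i(v_{j-1})\leq1/p_{j-1}$. Stationarity at $v_j$ forces their average slope to be $-1/\varphi_j$, so they all coincide with $\ell_j$.
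\end{proof}

\subsection{Results}

\begin{theorem}\label{thm:sharp}
Let $\eta\in(0,1)$. Over all instances and all sequential designs $\vxi$, with $T=|\vxi|$,
\[
\inf\ \frac{G(\vxi)}{G^*(T/C(\eta))}\ =\ \inf\ \frac{\rho(T/C(\eta))}{\Phi(\vxi)}\ =\ E(\eta),
\]
where instances with $G^*=0$ are omitted from the first infimum. The infima are unchanged if we require $n=2$, $r=1$ and batches of equal size. In particular, the constants $E_*$ and $C_*$ in~\eqref{eq:headline} are best possible.
\end{theorem}

\begin{proof}
Both infima are at least $E$ by Theorem~\ref{thm:batch}. For the converse, we compare the design $\vxi^k$ of Lemma~\ref{lem:run} to the design that spends the whole budget $N:=T/C=1/(EHq)$ on the last point. By~\eqref{eq:G1d} and~\eqref{eq:limits},
\[
G(N\ve_k)\ \longrightarrow\ \min_v\ \eta v^2+N\big(1+q(v_\infty-v)\big)^2 .
\]
We have $1+q(v_\infty-\bar v)=1+\frac{1-\zeta}{1+\zeta}=H$ and $\eta\bar v=1/E=NqH$. So the minimum is attained at $\bar v$, and its value is $\eta\bar v^2+NH^2=(\bar v+T)/E$. Since $G^*(N)\geq G(N\ve_k)$ and $G(\vxi^k)\to T+\bar v$, we get $\limsup_kG(\vxi^k)/G^*(N)\leq E$. For fixed $k$, the ratio $\rho(N)/\Phi(\vxi^k)=(\mu+G(\vxi^k))/(\mu+G^*(N))$ tends to $G(\vxi^k)/G^*(N)$ as $\mu\to0$. This proves both equalities.

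Finally, every $C\in(0,C_*)$ equals $C(\eta)$ for some $\eta\in(0,1)$. As $E(\eta)<1$, some sequential design satisfies $\Phi(\vxi)>\rho(T/C)$.
\end{proof}

The constants are no better for plain $A$-optimality, that is, for $K=I_2$ and arbitrary $\Sigma$. Indeed, replace $K$ by $\Diag(1,s)$ in $\mathcal I(k,\mu)$. For $s>0$, a linear change of parameters turns this matrix into the identity. As $s\to0$, the criterion converges uniformly on bounded sets of designs to that of $\mathcal I(k,\mu)$. So every accumulation point of the runs is a run on $\mathcal I(k,\mu)$, and has the information matrices of Lemma~\ref{lem:run}.

\begin{proposition}\label{prop:exactsharp}
Let $\eta\in(0,1)$, and fix either rule in Algorithm~\ref{alg:exact}. The infimum of $\rho(|\vxi|/C(\eta))/\Phi(\vxi)$ over all outputs $\vxi$ and all instances with $L\leq L_0$ is at most $E(\eta)$ for every $L_0>0$, and tends to $E(\eta)$ as $L_0\to0$.
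\end{proposition}

\begin{proof}
In view of Theorem~\ref{thm:exact}, only the upper bound is needed. Fix an instance $\mathcal I(k,\mu)$ with $k$ large and $T=H/q$. For a large integer $T'$, let $s:=T/T'$, multiply all the $\va_i$ by $\sqrt s$, and run $T'$ steps. Then $L=O(s)$, and each trial acts as a mass $s$ in $\mathcal I(k,\mu)$. By the proof of Theorem~\ref{thm:sharp}, it suffices to show that the final gain tends to $G(\vxi^k)$ as $s\to0$. We merge identical lines $\ell_i$.

Let $v$ and $p\in[\eta,\eta+T]$ be the current minimizer and leading coefficient in~\eqref{eq:G1d}. A trial at the $i$th point gains $s\,\ell_i(v)^2/(1+s/(p\varphi_i^2))$, and moves $v$ by $s\,\ell_i(v)/(p\varphi_i+s/\varphi_i)$. On a fixed neighbourhood of $[0,v_k]$, the function $\max_i\ell_i$ is bounded away from $0$ and exceeds $\max_i(-\ell_i)$ by a fixed margin, because $\ell_1(v_k)>-1$. There, for small $s$, both rules select a line with $\ell_i(v)\geq\max_l\ell_l(v)-O(s)$. So each step increases $v$ by an amount of exact order $s$. The selected line is the one that attains $\max_l\ell_l(v)$, unless $v$ is within $O(s)$ of one of the finitely many kinks. These exceptions concern $O(1)$ steps, hence a total mass $O(s)$.

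The minimizer $v$ is a continuous function of the masses, and it is strictly increasing in the mass of the line being used. By induction on the segments, the mass spent on each line before the next kink is reached converges to its mass in $\vxi^k$. The last line receives what is left of the total mass $T$, so its mass converges too. The claim follows from the continuity of $G$.
\end{proof}

\section{Conclusion}

Seen as a group lasso, the Bayes $A$-optimal design problem has a regularization path along which design points come and go. We have shown that an experimenter who cannot take trials back, and who never looks beyond the current batch, still stays close to this path. The loss is less than $10\%$ in efficiency, and less than $35\%$ of additional trials make up for it entirely. Dimension plays no role in the worst case, which is already approached with a single nuisance parameter.

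Several questions remain open. Our instances defeat the myopic rule, and we do not know the exact worst case of the best increasing family of designs, chosen with all future budgets in mind. The true dependence on $L$ in Theorem~\ref{thm:exact} is also unknown, as is its analogue without replications. Finally, Lemma~\ref{lem:gain} uses the fact that the dual problem is quadratic, so other criteria such as $D$-optimality will need a different argument.

\end{document}
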